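# How Many Kernel Updates Does Semi-Adaptive Sampling for k-Nearest Neighbor Regression Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-adaptive method of Bettels, Knispel & Weber (2026) draws the support points of a $k$-nearest neighbor ($k$-NN) surrogate in batches. It samples in proportion to a local error-reduction score that is recomputed only between batches. We determine how many batches it needs. For $N$ points in $R$ batches and inputs with more than two moments, the worst case of the expected squared-error bound has exact order $(\log N/N)^{2-2^{1-R}}$ in dimension $d=1$, $N^{-1}$ times the $R$-fold iterated logarithm of $N$ for $d=2$, and $N^{-2/d}$ for $d\ge3$. Reaching the optimal rate $N^{-2/d}$ therefore takes $\log_2\log N+O(1)$ batches on the line, $(1+o(1))\log^*N$ in the plane, and one in higher dimensions. The lower bounds allow adaptively chosen batch sizes. For $L^p$ errors the same trichotomy holds with critical dimension $d=p$.

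**Keywords:** $k$-nearest neighbor regression; batched sequential design; round complexity; quantization; $k$-means$\|$

## 1 Introduction

The accuracy of a $k$-NN surrogate for an expensive black box depends on where the black box is evaluated. Bettels, Knispel & Weber (2026), henceforth BKW, bound the surrogate's error in the tail by means of a growth condition. They then sample new points in proportion to the reduction of this bound. Their fully adaptive method rebuilds the sampling kernel after every draw. Their semi-adaptive method keeps it for a window of $M$ draws and runs roughly thirty times faster in their experiments.

BKW show that an outdated kernel excludes no useful point, and they expect short windows to be harmless. We ask how long the window can be before the rate of convergence suffers. For the local score used in their implementation, the answer is as follows.

| Dimension | Error with $R$ batches | Batches needed for $N^{-2/d}$ | Order of the longest window |
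|---|---|---|---|
| $d=1$ | $(\log N/N)^{2-2^{1-R}}$ | $\log_2\log N+O(1)$ | $N/\log\log N$ |
| $d=2$ | $N^{-1}\log\cdots\log N$ ($R$ logarithms) | $(1+o(1))\log^*N$ | $N/\log^*N$ |
| $d\ge3$ | $N^{-2/d}$ | $1$ | $N$ |

A batch keeps sampling a poorly resolved region long after that region has been repaired. Meanwhile the regions with the next largest errors receive almost nothing. Each batch therefore removes only one layer of error, and the dimension determines how many layers there can be.

Our contributions are the following:

- (i) We prove an error recursion for every input law with a moment of order greater than $p$. It exploits a property of the first batch that persists through all later ones.
- (ii) We prove matching lower bounds for every fixed number of batches, even if the batch sizes depend on the input law and on earlier draws.
- (iii) We show that ordinary inputs exhibit these effects. For $k=1$, the uniform distribution on a square already requires $(1-o(1))\log^*N$ batches.

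### 1.1 Literature

The benchmark $N^{-p/d}$ comes from quantization theory; see Graf & Luschgy (2000). Greedy sequences, which update after every point, attain it (Luschgy & Pagès, 2015; El Nmeir, Luschgy & Pagès, 2022). Nearest neighbor distances of i.i.d. samples are treated in Györfi et al. (2002), Kohler, Krzyżak & Walk (2006), and Biau & Devroye (2015). The special role of dimensions one and two for a single sample is known from this work. Our case $p<d$ is a weighted version of those estimates, and Lemma 3.2 borrows the idea of summing the volumes of disjoint empty regions.

For $k=1$ and $p=2$, the fully adaptive method is the $D^2$ sampling of Arthur & Vassilvitskii (2007). Reddy (2026) and Kaplan & Naori (2026) study its worst-case approximation ratio, and Shah, Agrawal & Jaiswal (2026) accelerate it using quantization scaling laws.

The semi-adaptive method is then the oversampling phase of $k$-means$\|$ (Bahmani et al., 2012), with independent draws in place of independent coin flips. The analyses of that algorithm by Bachem, Lucic & Krause (2017), Makarychev, Reddy & Shan (2020), and Rozhoň (2020) are the closest earlier work. Rozhoň shows that $O(\log\Gamma/\log\log\Gamma)$ rounds suffice, where $\Gamma$ is the ratio of initial to optimal cost, and that this is tight for general data. In our setting $\Gamma$ is polynomial in $N$.

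Applying the one-round estimates of this literature with a different number of clusters in each round does better. It leads to inequality (5) below and to $O(\log\log N)$ rounds in every dimension. We improve on the resulting error by a power of $N$ for each fixed $R$, and show that no further improvement is possible.

The lower bounds of Bachem, Lucic & Krause and of Rozhoň use points of rapidly decreasing cost. We adopt this idea for $p>d$ and use a different argument for $p=d$. Round complexities of orders $\log\log N$ and $\log^*N$ also occur in bandit problems (Perchet et al., 2016; Agarwal et al., 2017).

### 1.2 Outline

Section 2 defines the sampler and states the main theorems. Sections 3 and 4 give the upper and lower bounds. Section 5 treats specific inputs and the untruncated score. All proofs are in the appendix.

## 2 The Problem of Infrequent Kernel Updates

Let $s:\mathbb R^d\to\mathbb R$ be a black box with growth condition $|s(x)-s(y)|\le|x-y|$. Let $\mu$ be the restriction of the input law to the tail $\{s\ge\gamma\}$. Fix $k\in\mathbb N$ and $p\ge1$.

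A *design* $\xi$ is a finite multiset of at least $k$ points. Write $\rho_i(z,\xi)$ for the distance from $z$ to its $i$-th nearest neighbor in $\xi$, and $\rho=\rho_k$. The function $\rho$ is 1-Lipschitz in $z$ and does not increase when points are added. The $k$-NN surrogate $\hat s$ satisfies

$$\int|\hat s-s|^p\,d\mu\le\bar{\mathcal E}(\xi):=\int D(z,\xi)\,\mu(dz),\qquad D(z,\xi):=\Big(\frac1k\sum_{i=1}^k\rho_i(z,\xi)\Big)^p .$$

For $p=2$ this is the error bound of BKW. For $k=1$ it equals the largest error over all 1-Lipschitz functions, with $\mu$ and $\xi$ held fixed.

The local score and the sampling kernel are

$$S(y,\xi)=D(y,\xi)-D(y,\xi\cup\{y\}),\qquad \mathsf K(\xi,dy)\propto S(y,\xi)\,\mu(dy).\tag{1}$$

Put $V(\xi)=\int\rho(z,\xi)^p\mu(dz)$. Since $x\mapsto x^p$ is superadditive, $k^{-p}\rho^p\le S\le D\le\rho^p$. Hence

$$k^{-p}V\le\bar{\mathcal E}\le V,\tag{2}$$

$$k^{-p}\frac{\rho(y,\xi)^p}{V(\xi)}\mu(dy)\le\mathsf K(\xi,dy)\le k^{p}\frac{\rho(y,\xi)^p}{V(\xi)}\mu(dy).\tag{3}$$

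If $V(\xi)=0$, the error vanishes and sampling stops.

**Definition 2.1.** Fix a design $\xi_0$ of *pivots*. In round $r=1,\dots,R$, the semi-adaptive sampler adds $M_r$ independent draws from $\mathsf K(\xi_{r-1},\cdot)$ to $\xi_{r-1}$, which gives $\xi_r$. An *$(N,R)$-schedule* chooses each $M_r\ge0$ as a function of $\mu$ and the earlier draws, subject to $\sum_rM_r\le N$. We write $V_r=V(\xi_r)$.

**Remark 2.2.** BKW work on a grid. Their implemented score sums the reductions $D(z,\xi)-D(z,\xi\cup\{y\})$ over a grid neighborhood $H_l(y)$ with $l\le3$. For $l=0$ this is exactly (1). For bounded $l$, the sum contains the term $z=y$, and each reduction lies in $[0,\rho(z,\xi)^p]$. So the left inequality in (3) holds with a smaller constant. Our upper bounds use no other property of the kernel, and they therefore hold for these kernels uniformly in the mesh size. The lower bounds concern (1). As in cases (i) and (ii) of Proposition 4.6 of BKW, the tail set is treated as known.

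Fix $q>p$, let $\mathcal M$ be the class of measures with $\int(1+|z|)^q\mu(dz)\le1$, and define

$$\mathcal R(N,R)=\sup_{\mu\in\mathcal M}\ \inf_{(N,R)\text{-schedules}}\mathbb E\,\bar{\mathcal E}(\xi_R).$$

Throughout,

$$\alpha=\frac pd,\qquad\beta=\frac{\alpha}{1+\alpha},\qquad\sigma=1-\frac1\alpha\quad(\text{used only for }p\ge d).$$

Unless stated otherwise, positive constants $c,C$ depend only on $d,k,p,q,\xi_0$.

If $\mu$ has a density bounded below on a cube, then every design with at most $N$ additional points satisfies

$$\bar{\mathcal E}\ge c_\mu N^{-\alpha},\tag{4}$$

because balls of radius $c_\mu N^{-1/d}$ around its points cover at most half of the cube. Thus $N^{-\alpha}$ is the best possible rate.

Let $\operatorname{Log}x=\max(1,\log x)$, with iterates $\operatorname{Log}^{(r)}$. Let $\log^*N$ be the least $r\ge1$ with $\operatorname{Log}^{(r)}N=1$.

**Theorem 2.3.** *Fix $R\ge1$. As $N\to\infty$, with constants that may depend on $R$,*

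$$\mathcal R(N,R)\asymp\begin{cases}N^{-\alpha},&p<d,\\[2pt] N^{-1}\operatorname{Log}^{(R)}N,&p=d,\\[2pt] (\log N/N)^{\alpha(1-\sigma^R)},&p>d.\end{cases}$$

*The upper bounds are attained by $R$ batches of equal size.*

Define $R^*(N)=1$ for $p<d$ and $R^*(N)=\log^*N$ for $p=d$. For $p>d$ let

$$R^*(N)=\min\{r\ge1:\sigma^r\log N\le1\}=\frac{\log\log N}{\log(p/(p-d))}+O(1).$$

**Theorem 2.4.**

- *(i) $\mathcal R(N,R^*(N))\le CN^{-\alpha}$. This is attained by a deterministic schedule that does not depend on $\mu$.*
- *(ii) Suppose $\mathcal R(N,R_N)=O(N^{-\alpha})$. Then $R_N\ge R^*(N)-O(1)$ if $p>d$, and $R_N\ge\log^*N-\log^*\log^*N-O(1)$ if $p=d$.*
- *(iii) With $R\ge R^*(M)$ batches of equal size $M$, every $\mu\in\mathcal M$ satisfies*
$$\mathbb E\,\bar{\mathcal E}(\xi_R)\le C\big((R-R^*(M)+1)M\big)^{-\alpha}.$$

*Proof of Theorems 2.3 and 2.4.* See Appendix A.4. □

By (ii) and (iii), the longest fixed window that preserves the optimal rate has order $N/R^*(N)$.

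## 3 Error Analysis for Semi-Adaptive Sampling

Let $\mu\in\mathcal M$. All cubes are half-open. For $j\in\mathbb Z$, the layer $\{2^j\le\rho(\cdot,\xi_0)<2^{j+1}\}$ lies within distance $2^{j+1}$ of the pivots. It therefore meets at most $C$ dyadic cubes of side $2^j$. We call its intersection $W$ with such a cube $Q_W$ a *cell of index $j$*. The cells partition $\{\rho(\cdot,\xi_0)>0\}$, and the moment condition gives

$$a_W:=2^{jp}\mu(W)\le C\,2^{-|j|\min(p,\,q-p)}.$$

### Step 1: One Block of Draws

A *block* is a sequence of consecutive batches with a prescribed total number of draws.

**Lemma 3.1.** *Let a block of $n$ draws lead from $\xi$ to $\xi'$, and condition on everything before the block. Let $A$ be a Borel subset of a cube of side $h$, with $\rho(\cdot,\xi)\le2\sqrt d\,h$ on $A$. Put $a=\mu(A)h^p$ and $t=n/V(\xi)$. Then*

$$\mathbb E\int_A\rho(z,\xi')^p\mu(dz)\le Ca(1+at)^{-\beta}.$$

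*Proof.* See Appendix A.1. □

Summing over the cells and using $\sum_Wa_W^{1-\beta}\le C$ and Jensen's inequality, we obtain

$$\mathbb EV(\xi')\le C\big(\mathbb EV(\xi)/n\big)^\beta.\tag{5}$$

Iterating (5) alone gives the error $N^{-\alpha(1-\beta^R)}$. To do better, we use the fact that the design was itself produced by sampling.

### Step 2: The Gaps Left by the First Batch

A large first batch may leave wide gaps, but those gaps carry little mass.

**Lemma 3.2.** *Let $M_1=m\ge1$, and let $W$ be a cell of index $j$. There is a family $\mathcal Q_W$ of disjoint dyadic subcubes of $Q_W$, determined by the first batch, with the following properties.*

- *(i) If $Q\in\mathcal Q_W$ has side $h_Q$, then $\rho(\cdot,\xi_1)\le2\sqrt d\,h_Q$ on $Q\cap W$. On the rest of $W$, $\rho(\cdot,\xi_1)=0$.*
- *(ii) With $x_Q=m2^{jp}\mu(Q\cap W)$ and $v_Q=|Q|/|Q_W|$, the sum $Z_W=\sum_{Q\in\mathcal Q_W}x_Qv_Q$ satisfies $\mathbb EZ_W\le C$.*

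*Proof.* See Appendix A.1. □

### Step 3: The Error Recursion

Applying Lemma 3.1 inside each gap replaces the exponent $\beta$ in (5) by the smaller exponent $\sigma$.

**Proposition 3.3.** *Let the batch sizes be positive and deterministic, with $M_1=m$.*

- *(i) If $p<d$, then $\mathbb EV_1\le Cm^{-\alpha}$.*
- *(ii) If $p\ge d$, put $u_0=m^\alpha$ and $u_r=m^\alpha\,\mathbb EV_r$ for $r\ge1$. Then*
$$u_r\le C\,\Phi(u_{r-1}m/M_r),\qquad\Phi(x):=x^\sigma\log(e+x).$$

*Proof.* See Appendix A.1. □

For $p=d$ we have $\sigma=0$, so each batch replaces the excess factor $u_r$ by its logarithm.

## 4 Lower Bounds for Arbitrary Schedules

### 4.1 Low Dimensions

For $p>d$ we use $R$ groups of light, isolated atoms. While most of one group is unvisited, it keeps $V$ large, and this makes the next group unlikely to be drawn. Each light atom also has a heavy companion. The companion absorbs most of the nearby draws until the region is resolved, whatever the schedule.

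**Proposition 4.1.** *Let $p>d$.*

- *(i) For all $N$ and $R$, $\ \mathcal R(N,R)\ge cN^{-\alpha(1-\sigma^R)}$.*
- *(ii) For fixed $R$ and large $N$, $\ \mathcal R(N,R)\ge c_R(\log N/N)^{\alpha(1-\sigma^R)}$.*

*Proof.* See Appendix A.2. □

### 4.2 The Critical Dimension

For $p=d$, one fixed input is hard for all $N$ and $R$.

**Definition 4.2.** A finite measure $\mu$ with density $w$ and finite $p$-th moment is a *power-law input* if one of the following holds:

- (P) $w(z)\asymp|z|^{-\tau}$ for all large $z$ in some open cone, where $\tau>d+p$.
- (U) $k=1$, and $w\asymp1$ in a neighborhood of some pivot.

**Proposition 4.3.** *Let $p=d$ and let $\mu$ be a power-law input. There is a constant $C$, depending also on $\mu$, such that every $(N,R)$-schedule satisfies*

$$\mathbb E\,\bar{\mathcal E}(\xi_R)\ge(2R)^{-CR}\,\frac{\operatorname{Log}^{(R)}N}{N}.$$

*Proof.* See Appendix A.2. □

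The proof shows that each batch acts on the logarithmic resolution of the design as a fold of the real line. After $R$ folds, some long range of scales is almost undistorted. Each scale in that range takes a sizable share of either the error or the budget.

## 5 Case Studies

### 5.1 Uniform and Pareto Inputs

For equal batches, the exponent in low dimensions is also attained by ordinary inputs.

**Proposition 5.1.** *Let $p>d$, let $\mu$ be a power-law input, and fix $R$. With $M_r=\lfloor N/R\rfloor$ for all $r$ and $N$ large,*

$$\mathbb E\,\bar{\mathcal E}(\xi_R)\ge c_{\mu,R}\,N^{-\alpha(1-\sigma^R)}.$$

*Proof.* See Appendix A.3. □

Take $p=2$, $k=1$, and the uniform law on $[0,1]^d$ with an interior pivot. On the interval, one, two and three equal batches give errors of order $N^{-1}$, $N^{-3/2}$ and $N^{-7/4}$, up to logarithmic factors. On the square, the best schedules with one, two and three batches give exactly the orders

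$$\frac{\log N}{N},\qquad\frac{\log\log N}{N},\qquad\frac{\log\log\log N}{N}.$$

On the cube, one batch is rate-optimal. Inputs of type (P) have the same rates for every $k$.

### 5.2 The Untruncated Score

BKW obtain their local score by truncating the full reduction $\bar{\mathcal E}(\xi)-\bar{\mathcal E}(\xi\cup\{y\})$. In the critical dimension, this truncation can be the sole reason that updates are needed.

**Proposition 5.2.** *Let $p\le d$, $q\ge p+d$ and $\mu\in\mathcal M$. Suppose $\inf_z\rho(z,\xi_0)>0$, as is the case for $k\ge2$ and distinct pivots. Then a single batch of $N$ draws from the Lebesgue density proportional to $\bar{\mathcal E}(\xi_0)-\bar{\mathcal E}(\xi_0\cup\{y\})$ gives $\mathbb E\,\bar{\mathcal E}\le CN^{-\alpha}$.*

*Proof.* See Appendix A.3. □

## 6 Conclusion

Semi-adaptive sampling reaches the optimal rate with very few kernel updates. The number of batches is one for $p<d$, about $\log^*N$ for $p=d$, and of order $\log\log N$ for $p>d$. Choosing the batch sizes adaptively does not improve these orders.

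The lower bounds concern this sampler, not all ways of constructing a design. We have not treated estimated tail sets, tempered scores, or the untruncated score for $p>d$. For $p=d$, an additive gap of $\log^*\log^*N+O(1)$ batches remains between the upper and lower bounds.

## A Proofs

By (2), it suffices to estimate $V$. We repeatedly use the following fact.

**(B)** Suppose that, as long as some condition on the past holds, each of $n$ successive draws hits a given set with conditional probability at least $\pi$. Then the probability that the condition holds throughout and fewer than $k$ hits occur is at most $e^{k-n\pi/2}$.

This follows from Markov's inequality applied to $e^{-\text{hits}}$, since $1-\pi(1-e^{-1})\le e^{-\pi/2}$.

### A.1 Proofs of Section 3

**Proof of Lemma 3.1.** Let $Q$ be a cube of side $\ell$, and suppose that $\rho(z,\xi')>2\sqrt d\,\ell$ for some $z\in Q$. Then $\rho>\sqrt d\,\ell$ on all of $Q$ throughout the block, and $Q$ receives fewer than $k$ points. While $\rho>\sqrt d\,\ell$ on $Q$, each draw hits $Q$ with conditional probability at least $c\ell^p\mu(Q)/V(\xi)$, by (3) and the monotonicity of $V$. So (B) gives

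$$\mathbb E\,\mu\{z\in Q:\rho(z,\xi')>2\sqrt d\,\ell\}\le C\mu(Q)e^{-ct\ell^p\mu(Q)}\le\frac{C}{t\ell^p}.\tag{6}$$

Put $\ell_i=2^{-i}h$. For every integer $I\ge0$ and every $z\in A$,

$$\rho(z,\xi')^p\le C\ell_I^p+C\sum_{i=1}^I\ell_i^p\,\mathbf 1\{\rho(z,\xi')>2\sqrt d\,\ell_i\}.$$

Integrate over $A$ and apply (6) to the $2^{id}$ subcubes of side $\ell_i$. The expected integral is at most

$$Ca2^{-Ip}+\frac Ct\sum_{i=1}^I2^{id}.$$

Take $I=0$ if $at\le1$. Otherwise choose $I$ with $2^{I(p+d)}\asymp at$. □

**Proof of Lemma 3.2.** Call a dyadic subcube of $Q_W$ *sparse* if it contains fewer than $k$ points of the first batch. Let $\mathcal Q_W$ consist of the maximal sparse cubes.

If $Q_W$ itself is sparse, (i) follows from $\rho(\cdot,\xi_0)<2^{j+1}$ on $W$. Otherwise the parent of each $Q\in\mathcal Q_W$ contains $k$ points, which gives the bound on $Q$. A point in no sparse cube has $k$ design points arbitrarily close to it, so $\rho$ vanishes there. This proves (i).

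Since $V_0\le C$, each draw of the first batch hits a given dyadic subcube $Q$ with probability at least $cx_Q/m$. By (B), $Q$ is sparse with probability at most $Ce^{-cx_Q}$.

For $y\in Q_W$, let $X(y)=x_Q$ if $y\in Q\in\mathcal Q_W$, and let $X(y)=0$ if there is no such cube. Then $Z_W$ is the Lebesgue average of $X$ over $Q_W$. Fix a point $y$ that is not an atom of $\mu$, and let $x>0$. Along the dyadic cubes shrinking to $y$, the numbers $x_Q$ decrease to zero. If $X(y)>x$, then the smallest of these cubes with $x_Q>x$ is sparse. That cube is deterministic, so

$$\mathbb P(X(y)>x)\le Ce^{-cx}.$$

Thus $\mathbb EX(y)\le C$ for almost every $y$, which proves (ii). □

**Proof of Proposition 3.3.** For $Q\in\mathcal Q_W$ put

$$a_Q=\mu(Q\cap W)h_Q^p=x_Qv_Q^\alpha/m.$$

The contribution of $W$ to $V_1$ is at most $C\sum_Qa_Q$. Moreover $\sum_Qv_Q\le1$ and $\sum_Qx_Q\le ma_W$.

(i) For $\alpha<1$, Hölder's inequality gives

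$$\sum_Qa_Q\le m^{-1}\Big(\sum_Qx_Q\Big)^{1-\alpha}Z_W^\alpha\le m^{-\alpha}a_W^{1-\alpha}Z_W^\alpha .$$

Take expectations and sum over the cells.

(ii) For $\alpha\ge1$ we have $\sum_Qa_Q\le\min(a_W,Z_W/m)$. Hence $\mathbb EV_1\le C\log(e+m)/m$. Since $\alpha\sigma=\alpha-1$, this is the claim for $r=1$.

Let $r\ge2$, and put $t=M_r/V_{r-1}$ and $x=u_{r-1}m/M_r$. Then $\mathbb E\,t^{-1}=xm^{-1-\alpha}$. Let $I_W$ be the expected contribution of $W$ to $V_r$. We bound it in two ways.

First, condition on the past and apply Lemma 3.1 to each set $Q\cap W$. Because $0\le\sigma\le\beta$, we have $a(1+at)^{-\beta}\le a^{1/\alpha}t^{-\sigma}$. Also

$$\sum_Qa_Q^{1/\alpha}=m^{-1/\alpha}\sum_Qx_Q^{1/\alpha}v_Q\le(Z_W/m)^{1/\alpha}.$$

Hölder's inequality with $1/\alpha+\sigma=1$ now yields

$$I_W\le Cm^{-1/\alpha}\,\mathbb E\big[Z_W^{1/\alpha}t^{-\sigma}\big]\le Cm^{-1/\alpha}(xm^{-1-\alpha})^\sigma=Cm^{-\alpha}x^\sigma .$$

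Second, Lemma 3.1 applied to $W$ itself gives

$$I_W\le Ca_W^{1-\beta}\,\mathbb E\,t^{-\beta}\le Cm^{-\alpha}a_W^{1-\beta}x^\beta .$$

Use the first bound for indices $|j|\le C\log(e+x)$ and the second for all others. Since $a_W$ decays geometrically in $|j|$, the total is at most $Cm^{-\alpha}\Phi(x)$. □

### A.2 Proofs of Section 4

**Proof of Proposition 4.1.** Choose $L\ge2$ with $\xi_0\subset B(0,L)$, and let $U=[2L,2L+1)\times[0,1)^{d-1}$. The dilates $2^jU$, $j\ge0$, are disjoint and contain no pivot, and $\rho(\cdot,\xi_0)\asymp2^j$ on $2^jU$. By the *moment* of a measure we mean the integral of $(1+|z|)^q$.

Let $\mu_0$ be a point mass at $(-2L,0,\dots,0)$ with moment $1/3$. Every input below contains $\mu_0$, so $V_0\ge b_0$ for a constant $b_0\in(0,1]$.

An *array of order $n$* in a cube of side $h$ is built as follows. Split the cube into $n^d$ equal subcubes. Place a *light atom* $z$ at the center of each, and a *companion* $z'$ at distance $\ell_z=h/(4n)$ from it. No other mass is placed in the cube.

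A *group* is a set of $K$ light atoms for which $\mu\{z\}\ell_z^p$ has a common value $a$. Let $\omega$ be the largest ratio $\mu\{z\}/\mu\{z'\}$ in the group. We need two facts.

**(F1)** If at most $K/2$ draws have fallen in the group, then $V\ge Ka/2$. Indeed, an undrawn light atom has $\rho(z,\xi)\ge\ell_z$.

**(F2)** The probability that a draw from $\mathsf K(\xi,\cdot)$ falls in the group is at most

$$(2k)^p\big(Ka/V(\xi)+\omega\big).$$

This follows from (3), from $\rho(z,\xi)\le\ell_z+\rho(z',\xi)$, and from $\sum_{z'}\mu\{z'\}\rho(z',\xi)^p\le V(\xi)$. The term $\omega$ can be dropped if every companion occurs at least $k$ times in $\xi$, since then $\rho(z',\xi)=0$.

*First construction.* Let $1\le N_1\le N$, and consider schedules with $M_1\le N_1$. Put $N_i=N$ for $i\ge2$ and $\lambda_i=\lambda2^{i-R-1}$, where $\lambda\in(0,1)$ is a small constant. Choose disjoint cubes of sides $\lambda_1,\dots,\lambda_R$ in $U$.

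Recursively for $i=1,\dots,R$, place in cube $i$ an array of order $n_i=\lceil b_{i-1}^{-1/p}\rceil$. Its $K_i=n_i^d$ light atoms have mass $\lambda_i^2/N_i$ each and form group $i$. Its companions have mass $\lambda_i/K_i$ each. Then

$$a_i=\frac{\lambda_i^2}{N_i}\Big(\frac{\lambda_i}{4n_i}\Big)^p\le\frac{\lambda_ib_{i-1}}{N_i},\qquad\omega_i=\frac{\lambda_iK_i}{N_i}.$$

Set $b_i=K_ia_i/2$, and call the resulting measure $\mu_A$.

Let the input be $\mu_0+\mu_A$ plus any measure carried by the complement of $U$. Count the draws that fall in group $i$ during those rounds $r\le i$ for which $V_{r-1}\ge b_{i-1}$. These rounds contain at most $N_i$ draws. By (F2), the expected count is at most $2(2k)^p\lambda_iK_i$. If $V_{i-1}\ge b_{i-1}$, all rounds $r\le i$ are counted. So (F1) and Markov's inequality give

$$\mathbb P(V_{i-1}\ge b_{i-1},\ V_i<b_i)\le4(2k)^p\lambda_i.\tag{7}$$

Summing over $i$ shows that $\mathbb P(V_R\ge b_R)\ge1/2$ if $\lambda$ is small.

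By induction $b_i\le1$, so $n_i\le2b_{i-1}^{-1/p}$ and

$$c\lambda_i^{2+p}\,b_{i-1}^\sigma/N_i\le b_i\le b_{i-1}^\sigma/N_i .\tag{8}$$

Take logarithms in the left inequality and use $\sum_i\sigma^{R-i}(R-i+1)\le C$. This gives

$$N^\alpha b_R\ge c_*\,(N^\alpha/N_1)^{\sigma^{R-1}},\tag{9}$$

where $c_*>0$ depends on $\lambda$ but not on $N$, $N_1$ or $R$.

Suppose the right side of (9) is at least 1. The right inequality in (8) says that $N^\alpha b_i\le(N^\alpha b_{i-1})^\sigma$ for $i\ge2$. So $N^\alpha b_i\ge1$ for $1\le i\le R$. Hence $K_i\le2^dN$ for $i\ge2$, while $K_1\le C$. The total mass of $\mu_A$ is therefore at most $C\lambda$, with $C$ independent of $\lambda$. We fix $\lambda$ small enough that the moment of $\mu_A$ is at most $1/3$.

(i) Take $N_1=N$. The right side of (9) is then $c_*N^{\alpha\sigma^R}$. If it is at least 1, use $\mu=\mu_0+\mu_A$. Otherwise the claim follows from (4).

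(ii) Constants may now depend on $R$. Put $\eta=\sigma^{R-1}/4$ and build $\mu_A$ with $N_1=N^{1-\eta}$. We add a second measure $\mu_B$ to defeat schedules with a larger first batch.

*Second construction.* Let $J=\lfloor\eta\log_2N/(q-p)\rfloor$, and let $\lambda'\in(0,1)$ be a small constant. As a template, take $R$ disjoint cubes of side $1/R$ in $U$. Starting from $b_0'=b_0$, place in cube $i$ an array of order $n_i'=\lceil(b_{i-1}')^{-1/p}\rceil$, with light masses $\lambda'/N$ and companion masses $N^{2\eta-1}$.

For $j=1,\dots,J$, dilate the template by $2^j$ and multiply its masses by $2^{-jp}$. Let $\mu_B$ be the sum of these $J$ copies. The light atoms in all copies of array $i$ form one group, with

$$K_i'=J(n_i')^d,\qquad a_i'=\frac{\lambda'}{N}(4Rn_i')^{-p}\le\frac{\lambda'b_{i-1}'}{N},\qquad b_i':=\frac{K_i'a_i'}2\asymp\frac JN(b_{i-1}')^\sigma .$$

Since $1+\sigma+\dots+\sigma^{i-1}=\alpha(1-\sigma^i)$, we get $b_i'\asymp(J/N)^{\alpha(1-\sigma^i)}$. In particular $(n_i')^d\le CN^{1-4\eta}$. The moment of $\mu_B$ is thus at most

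$$C2^{J(q-p)}N^{1-4\eta}N^{2\eta-1}\le CN^{-\eta}.$$

So $\mu=\mu_0+\mu_A+\mu_B$ lies in $\mathcal M$ for large $N$. Consider any schedule for this $\mu$.

If $M_1\le N^{1-\eta}$, then (9) gives $\mathbb EV_R\ge cN^{-\alpha(1-\sigma^R)+\eta\sigma^{R-1}}$, which exceeds the claimed bound.

Let $M_1>N^{1-\eta}$. In the first round $V_0\asymp1$. Each draw therefore hits a given companion of $\mu_B$ with probability at least $cN^{2\eta-1}$, and a given light atom with probability at most $C\lambda'/N$. By (B) and a union bound, all companions of $\mu_B$ are drawn at least $k$ times in this round with probability $1-o(1)$.

Count the draws in group $i$ made in the first round, or in a later round that starts with $V\ge b_{i-1}'$ and with all these companions drawn $k$ times. By (F2) without $\omega$, the expected count is at most $C\lambda'K_i'$, with $C$ independent of $\lambda'$. Arguing as in (7),

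$$\mathbb P(V_R<b_R')\le CR\lambda'+o(1)\le1/2$$

for small $\lambda'$. Since $J\asymp\log N$, the claim follows. □

**Preparation for power-law inputs.** Let $\mu$ be a power-law input and $\alpha\ge1$. Constants may now depend on $\mu$. There are disjoint balls $A_0,A_1,\dots$ and a constant $c_1\in(0,1/2]$ such that, uniformly in $j$ and $z\in A_j$,

$$\rho(z,\xi_0)^d\asymp|A_j|,\qquad\rho(z,\xi_0)^{d+p}w(z)\asymp e^{-(1+\alpha)j},\qquad w\asymp w(z)\ \text{ on }B\big(z,c_1\rho(z,\xi_0)\big).\tag{10}$$

In case (P), center the balls on a ray inside the cone, at distances $Ce^{(1+\alpha)j/(\tau-d-p)}$ from the origin. In case (U), center them at distances $ce^{-j/d}$ from the pivot. In both cases take the radii to be a small fixed multiple of these distances.

Define

$$\theta_r=\frac{\log(M_r/V_{r-1})}{1+\alpha},\qquad F_r(y)=\max\{y,\ (1+\alpha)\theta_r-\alpha y\},\qquad f_r=F_r\circ\dots\circ F_1 .$$

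Here $f_0$ is the identity. If $M_r=0$, then $\theta_r=-\infty$ and $F_r$ is the identity. These maps are random, and we will need no information about their distribution.

**Lemma A.1.** *Let $\kappa=\exp(-C\alpha^RR\log(2R))$ with $C$ sufficiently large. Call $j\ge0$ regular if*

$$\int_{A_j}\rho(z,\xi_r)^p\mu(dz)\ge\kappa\,e^{-j-\alpha f_r(j)}\qquad\text{for }r=0,\dots,R.$$

*Under any schedule, each $j$ is regular with probability at least $1-1/(6R)$.*

*Proof.* Fix $z\in A_j$ and put

$$Y_r=-\log\big(\rho(z,\xi_r)^dw(z)^{1/(1+\alpha)}\big).$$

This sequence is nondecreasing and almost surely finite, and $Y_0=j+O(1)$ by (10). We claim that, conditionally on the first $r-1$ rounds,

$$\mathbb P\big(|Y_r-F_r(Y_{r-1})|>x\big)\le Ce^{-x},\qquad x\ge0.\tag{11}$$

Let $x_0=d\log(1/c_1)$. For $y\ge Y_{r-1}+x_0$, let $B_y$ be the closed ball around $z$ whose radius $h$ satisfies $h^dw(z)^{1/(1+\alpha)}=e^{-y}$. Then $h\le c_1\rho(z,\xi_{r-1})$. So $B_y$ contains fewer than $k$ old points, and both $\rho(\cdot,\xi_{r-1})$ and $w$ are comparable on $B_y$ to their values at $z$. By (3), the number of new points in $B_y$ is binomial with mean of order

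$$\frac{M_r}{V_{r-1}}\,\rho(z,\xi_{r-1})^pw(z)h^d=e^{(1+\alpha)\theta_r-\alpha Y_{r-1}-y}.$$

Write $F=F_r(Y_{r-1})$ and let $x\ge x_0$. The event $Y_r\ge F+x$ requires a new point in $B_{F+x}$, so it has probability at most $Ce^{-x}$.

The event $Y_r<F-x$ is empty unless $F-x>Y_{r-1}$. In that case $F=(1+\alpha)\theta_r-\alpha Y_{r-1}$, and the event requires fewer than $k$ new points in $B_{F-x+x_0}$. By (B), this has probability at most $C\exp(-ce^x)$. This proves (11).

Take $x=C\log(2R)$. With probability at least $1-1/(12R)$, none of the $R$ deviations in (11) exceeds $x$. Each $F_r$ is $\alpha$-Lipschitz, so on this event

$$|Y_r-f_r(j)|\le C\alpha^RR\log(2R)\qquad\text{for all }r\le R.$$

By Fubini's theorem and Markov's inequality, this holds on at least half of $A_j$ with probability at least $1-1/(6R)$. Finally, (10) gives

$$\rho(z,\xi_r)^pw(z)=e^{-\alpha Y_r}w(z)^{1/(1+\alpha)}\asymp e^{-\alpha Y_r-j}/|A_j|.$$

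Integrating over that half of $A_j$ proves the lemma. □

**Proof of Proposition 4.3.** Now $\alpha=1$, so $\kappa=(2R)^{-CR}$. For $M_r>0$, the map $F_r(y)=\theta_r+|y-\theta_r|$ is a fold at $\theta_r$.

Let $H=\operatorname{Log}^{(R)}N$. If $H<36R$, the claim follows from (4). Otherwise put $G=H/(36R)\ge1$ and define increasing integers

$$T_0=0,\qquad T_i=\lceil8G\exp(2RT_{i-1})\rceil,\qquad i=1,\dots,R.$$

Then $4RT_i\le H\exp(2RT_{i-1})$. Since $x\le e^{x/2}$ for all $x$, induction gives $4RT_i\le\exp^{(i-1)}(H)$, where $\exp^{(i)}$ is the $i$-fold iterate. In particular $4RT_R\le\log N$. Also $\log G\le H/2\le\frac12\log N$. Therefore

$$2RT_R\le\log(N/G).\tag{12}$$

Let $\Omega$ be the event that $0$ is regular and that, for each $i=1,\dots,R$, at least half of the indices $0\le j<T_i$ are regular. By Lemma A.1 and Markov's inequality,

$$\mathbb P(\Omega)\ge1-\frac1{6R}-\frac{2R}{6R}\ge\frac12.$$

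It suffices to show that $NV_R>\kappa^2G$ on $\Omega$. Suppose instead that $NV_R\le\kappa^2G$ for some outcome in $\Omega$. Write $f=f_R$ and

$$\Delta(j)=j-|f(j)-f(0)|.$$

*1.) Error and budget force $\Delta$ to be large.* Regularity of $0$ gives $V_R\ge\kappa e^{-f(0)}$. With (12), it follows that

$$f(0)\ge\log(N/G)\ge2RT_R.\tag{13}$$

Let $\mathcal J$ be the set of regular indices $j<T_R$. For $j\in\mathcal J$ we have $f(j)\ge f(0)-j>j$. So some fold has moved $j$, and the last round $r$ to do so satisfies $f(j)=2\theta_r-f_{r-1}(j)$. Since $M_r=e^{2\theta_r}V_{r-1}$, regularity gives

$$N\ge\sum_re^{2\theta_r}V_{r-1}\ge\kappa\sum_{j\in\mathcal J}e^{f(j)-j},\qquad V_R\ge\kappa\sum_{j\in\mathcal J}e^{-f(j)-j}.$$

Multiply each of these sums by the term $j=0$ of the other. This shows that $\sum_{j\in\mathcal J}e^{-j\pm(f(j)-f(0))}\le G$ for both signs. Hence

$$\sum_{j\in\mathcal J}e^{-\Delta(j)}\le2G.\tag{14}$$

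*2.) $R$ folds cannot make $\Delta$ so large.* Let $g_r=|\theta_r-f_{r-1}(0)|\in[0,\infty]$. The fold $F_r$ preserves the distance between $f_{r-1}(0)$ and $f_{r-1}(j)$ unless $\theta_r$ lies between them. In that case $g_r\le j$, and the distance decreases by at most $2g_r$. Therefore

$$\Delta(j)\le2\sum_{r:\,g_r\le j}g_r.\tag{15}$$

Round $r$ moves the image of $0$ by at most $2g_r$. By (13), some $g_r$ is at least $T_R$. The remaining $R-1$ numbers $g_r$ miss one of the $R$ intervals $[T_{i-1},T_i)$. For this $i$, (15) gives $\Delta(j)\le2RT_{i-1}$ for all $j<T_i$. Thus

$$\sum_{j\in\mathcal J}e^{-\Delta(j)}\ge\tfrac12T_i\exp(-2RT_{i-1})\ge4G,$$

which contradicts (14). □

### A.3 Proofs of Section 5

**Proof of Proposition 5.1.** Put $n=\log N$ and $j_r=\lfloor\sigma^{r-1}n/(1+\alpha)\rfloor$. By Lemma A.1, the indices $j_1,\dots,j_R$ are all regular with probability at least $5/6$. We work on this event. Terms $O(1)$ depend on $\mu$ and $R$ but not on $N$.

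Since $(1+\alpha)\theta_1=n+O(1)$, we have $f_1(j_r)=n-\alpha j_r+O(1)$ for every $r$. We show by induction that

$$\theta_r\le n-\alpha j_r+O(1).$$

This holds for $r=1$. Suppose it holds up to $r$. Since the indices $j_r$ are nonincreasing, $\theta_2,\dots,\theta_r$ are at most $f_1(j_r)+O(1)$. Each of $F_2,\dots,F_r$ therefore moves the image of $j_r$ by $O(1)$, and $f_r(j_r)=n-\alpha j_r+O(1)$. Regularity gives

$$\log V_r\ge-\alpha n+(\alpha^2-1)j_r-O(1).\tag{16}$$

If $r<R$, it follows that $\theta_{r+1}\le n-(\alpha-1)j_r+O(1)=n-\alpha j_{r+1}+O(1)$, which completes the induction.

Finally, $(\alpha^2-1)j_R=\alpha\sigma^Rn+O(1)$, so (16) with $r=R$ is the claim. □

**Proof of Proposition 5.2.** For all $z$ and $y$,

$$k^{-p}\big(\rho(z,\xi_0)-|z-y|\big)_+^p\le D(z,\xi_0)-D(z,\xi_0\cup\{y\})\le\rho(z,\xi_0)^p\,\mathbf 1\{|z-y|<\rho(z,\xi_0)\}.$$

The normalizing constant is thus at most $C\int\rho(z,\xi_0)^{p+d}\mu(dz)\le C$.

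Refine each cell of index $j$ into boundedly many cells, so that the cubes $Q_W$ have diameter at most $2^{j-1}$ and side of order $2^j$. The sampling density is then at least $ca_W$ on $Q_W$. For $z\in W$ and $h\le2^{j+1}$, we have $|B(z,h)\cap Q_W|\ge ch^d$. So (B) gives

$$\mathbb P(\rho(z,\xi_1)>h)\le C\exp(-cNa_Wh^d).$$

For larger $h$ this probability is zero. Hence $\mathbb E\rho(z,\xi_1)^p\le C(Na_W)^{-\alpha}$, and

$$\mathbb EV_1\le CN^{-\alpha}\sum_{W:\,a_W>0}2^{-jp}a_W^{1-\alpha}.$$

The sum is bounded, because $\alpha\le1$ and the indices $j$ are bounded below. □

### A.4 Proofs of Section 2

**Proof of Theorem 2.3.** Take $M_r=m=\lfloor N/R\rfloor$ for all $r$. For $p<d$, the upper bound is Proposition 3.3(i). For $p\ge d$, induction in Proposition 3.3(ii) gives

$$u_r\le C_r\operatorname{Log}^{(r)}m\quad(p=d),\qquad u_r\le C_r\,m^{\alpha\sigma^r}(\operatorname{Log}m)^{\alpha(1-\sigma^r)}\quad(p>d).$$

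The second bound uses $\alpha\sigma+1=\alpha$.

The lower bounds are (4) for $p<d$ and Proposition 4.1(ii) for $p>d$. For $p=d$, apply Proposition 4.3 to the density $c(1+|z|)^{-d-q-1}$, which defines a measure in $\mathcal M$ for small $c$. □

**Proof of Theorem 2.4.** (i) For $p<d$ this is Proposition 3.3(i). For $p\ge d$ we iterate the recursion with constants that do not depend on $R$. Define

$$\psi_r=\operatorname{Log}^{(r)}m\quad(p=d),\qquad\psi_r=m^{\alpha\sigma^r}\big(\operatorname{Log}m^{\alpha\sigma^r}\big)^\alpha\quad(p>d),$$

where $\operatorname{Log}^{(0)}m=m$. In both cases $u_0\le\psi_0$ and $\Phi(\psi_{r-1})\le C\psi_r$. Moreover $\psi_r\le C$ for $r\ge R^*(m)$.

Let $\zeta=(1+\sigma)/2<1$. Then $\Phi(Bx)\le CB^\zeta\Phi(x)$ for all $B\ge1$. Suppose $1\le M_r\le m$ for all $r$, and put $B_r=\max(1,u_r/\psi_r)$. Proposition 3.3(ii) gives $B_r\le C(B_{r-1}m/M_r)^\zeta$, and therefore

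$$\log B_R\le\sum_{r=1}^R\zeta^{R-r}\big(C+\log(m/M_r)\big).\tag{17}$$

Take $R=R^*(N)$, $M_1=m=\lfloor N/2\rfloor$, and $M_r=\lfloor2^{r-R-1}m\rfloor$ for $2\le r\le R$. These sizes sum to at most $N$, and $m/M_r\le2^{R-r+2}$ for large $N$. So the right side of (17) is bounded, and $u_R\le C$. For bounded $N$, use $V_R\le V_0\le C$.

(ii) For $p>d$, Proposition 4.1(i) forces $\sigma^{R_N}\log N=O(1)$, which is the claim.

For $p=d$, Proposition 4.3 forces $\operatorname{Log}^{(R_N)}N=O\big((2R_N)^{CR_N}\big)$. Hence

$$\log^*N\le R_N+\log^*R_N+O(1).$$

If $R_N\le\log^*N$, then $\log^*R_N\le\log^*\log^*N$ and the claim follows. Otherwise there is nothing to prove.

(iii) After $R^*(M)$ batches, $\mathbb EV\le CM^{-\alpha}$. This follows from Proposition 3.3(i) if $p<d$, and from (17) with $M_r=m=M$ otherwise.

Group the later batches into blocks of $1,2,4,\dots$ batches. Let $\chi_i$ be $(2^iM)^\alpha\,\mathbb EV$ after $i$ blocks. By (5), $\chi_i\le C\chi_{i-1}^\beta$. Since $\chi_0\le C$ and $\beta<1$, all $\chi_i$ are bounded. Take the largest $i$ with $2^i\le R-R^*(M)+1$ and use the monotonicity of $V$. □
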